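\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}_*}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title[Bias of the intrinsic mean on a closed surface]{On the bias of the intrinsic mean of $N(\mu,\sigma^2I_3)$ projected onto a closed surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be a smooth closed connected surface embedded in $\R^3$, and project a variable with law $N(\mu,\sigma^2I_3)$, $\mu\in M$, to its nearest point on $M$. On a round sphere the intrinsic mean of the projection is $\mu$. We prove that no other such surface has this property for all $\mu\in M$ and all small $\sigma$, and we determine how nearly it can hold. As $\sigma\to0$, the largest distance between $\mu$ and an intrinsic mean is of exact order $\sigma^4$ on every surface other than a round sphere, with a single exception up to similarity. The exception is an analytic torus of revolution, on which the exact order is $\sigma^6$.
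\end{abstract}

\maketitle

\noindent{\bf 2020 AMS Classification Numbers: 62R30 (Primary), 62H11, 53A05 (secondary)}

\tableofcontents

\section{Introduction}

Data on a surface often arise by projection. A point $\mu$ of a known surface $M\subset\R^3$ is measured with Gaussian error, and the measurement $X$ is moved back to the nearest point $\pr(X)$ of $M$. The usual location statistic for such data is the intrinsic, or Fr\'echet, mean, see \cite{BP,Pennec06}. It estimates $\mu$ consistently only if $\mu$ is an intrinsic mean of $\pr(X)$, that is, only if taking the mean commutes with the projection.

Figueras, Persson and Viitasaari \cite{FPV} set up projected normal data on a general compact embedded manifold. For $\mathbb S^2$ and isotropic noise they prove that the two operations commute \cite[Theorem 2.6]{FPV}, and their estimator of the noise level rests on this fact. In \cite[Conjecture 2.4]{FPV2} they conjecture the same for Stiefel manifolds, with the centre lying on the manifold. These spaces are homogeneous, and one may ask whether the theorem extends, exactly or approximately, to any other surface in $\R^3$.

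In this article we answer that question for smooth closed connected embedded surfaces and centres $\mu\in M$. Exact commutation for all centres and all small $\sigma$ characterises round spheres. On every other surface some centre is displaced by at least a constant times $\sigma^6$ as $\sigma\to0$, and the exponent $6$ is optimal. Up to similarity it is attained by exactly one surface, a torus of revolution which we construct by quadratures. On all remaining surfaces the largest displacement has order $\sigma^4$. The coefficient of $\sigma^4$ comes from a short calculation. The main work is to find all closed surfaces on which it vanishes, with no assumption of symmetry, convexity, analyticity or genus, and to show that the next coefficient survives on the torus.

Two other biases of intrinsic means have been studied by expansions. Pennec \cite{Pennec19} locates the mean of a concentrated distribution from the moments of the logarithm map, and obtains the finite-sample bias of the empirical mean relative to the population mean. Our Lemma \ref{lem:mean} is a crude form of this localisation which allows for Gaussian tails. Miolane, Holmes and Pennec \cite{MHP} find an asymptotic bias of order $\sigma^2$ when Gaussian data are mapped to a quotient space. The strategy of extracting a curvature identity from short-time heat asymptotics, and rigidity from the identity, is familiar from the work of Magnanini and Sakaguchi \cite{MS} on stationary isothermic surfaces. In our problem the first identity does not suffice, because of the torus. We are not aware of an earlier classification for this problem.

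Section \ref{sec:main} contains the statements: the setting is fixed in Section \ref{sec:setting}, the expansion of the mean is given in Section \ref{sec:expansion}, and the torus and the main theorem appear in Section \ref{sec:torus}. The proofs are collected in Section \ref{sec:proofs}.

\section{Main result}\label{sec:main}

We first expand the intrinsic mean on an arbitrary surface, and then describe the surfaces on which the leading term disappears.

\subsection{Notation and General Setting}\label{sec:setting}

By a \emph{closed surface} we mean a compact connected $C^\infty$ surface without boundary, embedded in $\R^3$ and carrying the induced metric. Its geodesic distance is $\dist$. We write $\log_\mu(q)$ for the initial velocity of a minimising geodesic $[0,1]\to M$ from $\mu$ to $q$, with a fixed Borel choice on the cut locus. The shape operator is $A$, and we put $H=\tr A$ and $|A|^2=\tr A^2$. Two surfaces are \emph{similar} if they differ by an isometry of $\R^3$ and a dilation.

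Almost every point of $\R^3$ has a unique nearest point on $M$. This defines the projection $\pr$, which is smooth near $M$. Throughout,
\[
X=\mu+\sigma Z,\qquad \mu\in M,\quad \sigma>0,\quad Z\sim N(0,I_3),
\]
and $\E$ denotes the ordinary expectation.

\begin{definition}
An \emph{intrinsic mean} of $\pr(X)$ is a global minimiser of $F(q)=\E[\dist(q,\pr(X))^2]$ on $M$. The \emph{maximal bias} of $M$ is
\[
B_M(\sigma)=\sup\{\dist(\mu,m):\ \mu\in M,\ m\text{ is an intrinsic mean of }\pr(\mu+\sigma Z)\}.
\]
\end{definition}

Intrinsic means exist by compactness. We do not assume that they are unique.

\subsection{The Intrinsic Mean under Small Noise}\label{sec:expansion}

The following expansion is proved in Section \ref{sec:pfexp}.

\begin{theorem}\label{thm:expansion}
Let $M$ be a closed surface and put
\begin{equation}\label{eq:b4}
b_4=\frac1{48}\Big(12\,A\nabla H-5\,\nabla (H^2)+14\,\nabla|A|^2\Big).
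\end{equation}
There is a continuous vector field $b_6$ on $M$ such that, as $\sigma\to0$,
\begin{equation}\label{eq:Elog}
\E[\log_\mu(\pr(X))]=\sigma^4b_4(\mu)+\sigma^6b_6(\mu)+\Oh(\sigma^8).
\end{equation}
Every intrinsic mean $m$ of $\pr(X)$ satisfies
\[
\log_\mu(m)=\sigma^4b_4(\mu)+\Oh(\sigma^6),
\]
and if $b_4(\mu)=0$, then $\log_\mu(m)=\sigma^6b_6(\mu)+\Oh(\sigma^8)$. The implied constants depend only on $M$.
\end{theorem}

\subsection{The Sphere and the Exceptional Torus}\label{sec:torus}

Let $p(t)=5t^2+3t+7$, which is positive on $\R$, and define
\[
S(t)=\exp\Big(-\int_1^t\frac{5\tau+3}{p(\tau)}\,d\tau\Big),\qquad
R(t)=\exp\Big(\int_1^t\frac{5(\tau+2)}{2p(\tau)}\,d\tau\Big).
\]
Put $Q=RS$ and $G(t)=(t-1)Q(t)$. Then
\begin{equation}\label{eq:QG}
\frac{Q'}{Q}=\frac{4-5t}{2p}=-\frac{p'}{4p}+\frac{11}{4p},\qquad
G'=\frac{5(t+1)(t+2)}{2p}\,Q.
\end{equation}
Hence $G(t)\to\pm\infty$ as $t\to\pm\infty$, and $|G|$ has a strict local minimum at $t=-2$. Moreover $G$ maps $(-1,\infty)$ diffeomorphically onto $(-\lambda_*,\infty)$, where $\lambda_*=2Q(-1)$. Define $\rho:(-\lambda_*,\infty)\to(0,\infty)$ by
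\[
\rho(G(t))=\frac1{(t+1)S(t)},\qquad t>-1.
\]

\begin{prop}\label{prop:torus}
The function
\[
\Psi(\lambda)=\int_{-\pi/2}^{\pi/2}\rho(\lambda\sin\theta)\sin\theta\,d\theta
\]
has exactly one zero $\lambda_0$ in $(0,\lambda_*)$. If $t(\theta)>-1$ is defined by $G(t(\theta))=\lambda_0\sin\theta$, then
\begin{equation}\label{eq:meridian}
r(\theta)=\frac{R(t(\theta))}{\lambda_0},\qquad
\zeta(\theta)=\int_0^\theta\rho(\lambda_0\sin\phi)\sin\phi\,d\phi
\end{equation}
is a simple closed strictly convex analytic curve in the half-plane $r>0$.
\end{prop}

Rotating this curve about the $\zeta$-axis gives an embedded analytic torus, which we denote by $\T$. Proposition \ref{prop:torus} is proved in Section \ref{sec:pftorus}. The next two propositions, proved in Sections \ref{sec:pfclass} and \ref{sec:pfsix}, explain the role of $\T$.

\begin{prop}\label{prop:class}
The field $b_4$ vanishes identically on a closed surface $M$ if and only if $M$ is a round sphere or is similar to $\T$.
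\end{prop}

\begin{prop}\label{prop:six}
The field $b_6$ does not vanish identically on $\T$.
\end{prop}

Together with Theorem \ref{thm:expansion} they give our main theorem. Its first item is \cite[Theorem 2.6]{FPV} and is included to complete the list.

\begin{theorem}\label{thm:main}
Let $M\subset\R^3$ be a closed surface.
\begin{enumerate}[i)]
\item If $M$ is a round sphere, then $B_M(\sigma)=0$ for all $\sigma>0$.
\item If $M$ is similar to $\T$, then $B_M(\sigma)=c\,\sigma^6+\Oh(\sigma^8)$ as $\sigma\to0$, where $c=\max_M|b_6|>0$.
\item In all other cases $B_M(\sigma)=c\,\sigma^4+\Oh(\sigma^6)$ as $\sigma\to0$, where $c=\max_M|b_4|>0$.
\end{enumerate}
\end{theorem}

The failure of commutation is not confined to small noise.

\begin{cor}\label{cor:all}
Let $M$ be a closed surface other than a round sphere. There is a nonempty open set of centres $\mu\in M$ with the following property. In each bounded interval there are only finitely many $\sigma>0$ for which $\mu$ is an intrinsic mean of $\pr(X)$. For every other $\sigma$, any empirical intrinsic means $\hat\mu_L$ of $L$ independent copies of $\pr(X)$ satisfy $\liminf_{L\to\infty}\dist(\hat\mu_L,\mu)>0$ almost surely.
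\end{cor}

\begin{remark}
These lower bounds concern the intrinsic mean, and not other estimators of $\mu$. They are specific to surfaces in $\R^3$, and so do not bear on the conjecture of \cite{FPV2}.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:expansion}}\label{sec:pfexp}

Put $v(\xi)=\log_\mu(\pr(\mu+\xi))$. This function is bounded. On a small ball $|\xi|\le\varepsilon$ it is smooth, with derivatives bounded uniformly in $\mu$, and $v(0)=0$. Let $v_j$ be its homogeneous Taylor term of degree $j$, and define $b_j(\mu)=\E[v_j(Z)]$. These fields are continuous and vanish for odd $j$, so
\begin{equation}\label{eq:taylor}
\E[v(\sigma Z)]=\sigma^2b_2+\sigma^4b_4+\sigma^6b_6+\Oh(\sigma^8).
\end{equation}

\begin{lemma}\label{lem:mean}
If $m$ is an intrinsic mean and $w=\log_\mu(m)$, then
\[
w=\E[v(\sigma Z)]+\Oh(\sigma^2|w|)+\Oh(\sigma^8).
\]
\end{lemma}

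\begin{proof}
By the triangle inequality, $|w|\le F(\mu)^{1/2}+F(m)^{1/2}\le2F(\mu)^{1/2}=\Oh(\sigma)$. For small $a,v\in T_\mu M$ write
\[
\dist(\exp_\mu a,\exp_\mu v)^2=|a-v|^2+\Gamma(a,v).
\]
The function $\Gamma$ is smooth and symmetric. It satisfies $\Gamma(0,v)=0$, and $\nabla_a\Gamma(0,v)=0$ by the first variation formula. By symmetry it also vanishes to second order on $v=0$, and so $\nabla_a\Gamma=\Oh(|a||v|^2)$.

Split $F\circ\exp_\mu=F_0+F_1$ according to whether $|\sigma Z|\le\varepsilon$ or not. The second event has probability $\Oh(\sigma^8)$, so near the origin $F_1$ is Lipschitz with constant $\Oh(\sigma^8)$. As $w$ is a minimiser, $\nabla F_0(w)=\Oh(\sigma^8)$. On the other hand,
\[
\nabla F_0(w)=2w-2\E[v(\sigma Z)]+\Oh(\sigma^2|w|)+\Oh(\sigma^8).\qedhere
\]
\end{proof}

It remains to show that $b_2=0$ and that $b_4$ is given by \eqref{eq:b4}. Take coordinates $\xi=(u,z)\in T_\mu M\times\R$ in which $M$ is locally the graph $z=f(u)$. Let $f_2+f_3+\cdots$ be the Taylor series of $f$, and give the coefficients of $f_i$ the \emph{weight} $i-1$.

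\begin{lemma}\label{lem:quadratic}
The vector $b_j$ is a universal even polynomial in the Taylor coefficients of $f$, homogeneous of weight $j-1$. The part of the Taylor series of $v$ which is quadratic in $f$ is
\begin{equation}\label{eq:quadratic}
\frac{z^2}{2}\nabla|\nabla f|^2+\sum_{i,j\ge2}\Big(\frac{j(j-1)}{(i+j-1)(i+j-2)}-1\Big)f_j\nabla f_i .
\end{equation}
\end{lemma}

\begin{proof}
The nearest point $(a,f(a))$ to $(u,z)$ and the geodesics $(\gamma,f(\gamma))$ satisfy
\[
a=u+(z-f(a))\nabla f(a),\qquad
\ddot\gamma=-\frac{D^2f(\gamma)(\dot\gamma,\dot\gamma)}{1+|\nabla f(\gamma)|^2}\,\nabla f(\gamma).
\]
Solving these equations by iteration shows that the dependence on the coefficients is polynomial. Replacing $f(u)$ by $f(cu)/c$ multiplies $f_i$ by $c^{i-1}$ and $v_j$ by $c^{j-1}$, which gives the weight. The reflection $(f,z)\mapsto(-f,-z)$ gives evenness.

Modulo terms at least cubic in $f$, the first equation gives
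\[
a=u+z\nabla f+\tfrac12z^2\nabla|\nabla f|^2-f\nabla f,
\]
with all terms evaluated at $u$, and the second gives
\[
v=a+\int_0^1(1-\tau)\,D^2f(\tau u)(u,u)\,\nabla f(\tau u)\,d\tau .
\]
Since $D^2f_j(\tau u)(u,u)=j(j-1)\tau^{j-2}f_j(u)$, integration yields \eqref{eq:quadratic}.
\end{proof}

An even polynomial of weight $1$ is zero, so $b_2=0$. An even polynomial of weight $3$ is bilinear in $f_2$ and $f_3$. Thus, with $u\sim N(0,I_2)$,
\[
b_4=\E\Big[\nabla(\nabla f_2\cdot\nabla f_3)-\tfrac56f_2\nabla f_3-\tfrac12f_3\nabla f_2\Big].
\]
Choose principal directions $e_1,e_2$ at $\mu$, with principal curvatures $x,y$. Since $D^3f(0)=\nabla A$, we have
\[
f_2=\tfrac12(xu_1^2+yu_2^2),\qquad
f_3=\tfrac16x_1u_1^3+\tfrac12y_1u_1u_2^2+(\text{terms odd in }u_2),
\]
where $x_1,y_1$ are the diagonal entries of $\nabla_{e_1}A$. Then
\begin{align*}
\E[\partial_1(\nabla f_2\cdot\nabla f_3)]&=\tfrac32xx_1+(\tfrac12x+y)y_1,\\
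\E[f_2\,\partial_1f_3]&=\tfrac14(3x+y)x_1+\tfrac14(x+3y)y_1,\\
\E[f_3\,\partial_1f_2]&=\tfrac12x(x_1+y_1).
\end{align*}
Consequently
\begin{equation}\label{eq:b4frame}
24\,\langle b_4,e_1\rangle=(15x-5y)x_1+(x+9y)y_1 .
\end{equation}
The right-hand side equals $6x(x_1+y_1)-5(x+y)(x_1+y_1)+14(xx_1+yy_1)$. The second component follows by exchanging the two directions, and we obtain \eqref{eq:b4}. The theorem now follows from \eqref{eq:taylor} and Lemma \ref{lem:mean}. \qed

\subsection{Proof of Proposition \ref{prop:torus}}\label{sec:pftorus}

We show that $\Psi$ starts upwards from $0$, is strictly concave, and tends to $-\infty$. By \eqref{eq:QG} and induction on $k\geq1$,
\[
\rho^{(k)}(G(t))=\frac{2P_k(t)}{5^k\,S\,Q^k\,(t+1)^{2k+1}(t+2)^{2k-1}},
\]
where $P_1=5t-4$ and
\[
P_{k+1}=(t+1)(t+2)\big[2pP_k'+(10t+6+k(5t-4))P_k\big]-2p\,(4kt+6k+1)P_k .
\]
This gives
\begin{align*}
\tfrac13P_2&=-25t^4+15t^3+46t^2+16t+172,\\
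\tfrac16P_3&=t^6(250t-525)-t^4(1660t+1879)\\
&\qquad-t^2(8608t+12316)-(13184t+15772).
\end{align*}
On $[-1,0]$ the four terms of $P_3$ are nonpositive and the last is negative. On $[0,4]$ we have $250t^2-525t-1660\le240$, so the first two terms add up to at most $t^4(960-1879)$. Hence $P_3<0$ on $[-1,4]$.

Next, $p(-1)=9$, $p(4)=99$, and $p\le15$ on $[-1,1]$. Therefore \eqref{eq:QG} gives
\[
\frac{Q(4)}{Q(-1)}=11^{-1/4}\exp\Big(\frac{11}4\int_{-1}^4\frac{dt}{p}\Big)>\frac12\Big(1+\frac{11}{30}\Big)>\frac23,
\]
that is, $G(4)>\lambda_*$. It follows that $\rho'''<0$ on $(-\lambda_*,\lambda_*)$, and
\[
\Psi''(\lambda)=\int_0^{\pi/2}\big[\rho''(\lambda\sin\theta)-\rho''(-\lambda\sin\theta)\big]\sin^3\theta\,d\theta<0,\qquad 0<\lambda<\lambda_*.
\]
Also $\Psi(0)=0$, and $\Psi'(0)=\frac\pi2\rho'(0)>0$ because $P_1(1)=1$.

Near $t=-1$ the quantity $G(t)+\lambda_*$ is comparable to $(t+1)^2$. So $\rho(\lambda_*\sin\theta)$ is comparable to $(\theta+\pi/2)^{-1}$ as $\theta\downarrow-\pi/2$. By Fatou's lemma the integral over $(-\pi/2,0)$ in $\Psi(\lambda)$ tends to $-\infty$ as $\lambda\uparrow\lambda_*$, while the other half stays bounded. Thus $\Psi$ has exactly one zero in $(0,\lambda_*)$.

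Finally, $R'/G'=1/((t+1)S)$, so the curve \eqref{eq:meridian} has velocity
\[
\rho(\lambda_0\sin\theta)(\cos\theta,\sin\theta).
\]
It is $2\pi$-periodic, since $\zeta(\theta+2\pi)-\zeta(\theta)=2\Psi(\lambda_0)=0$. A closed plane curve with positive curvature and total turning $2\pi$ is simple and strictly convex. \qed

\subsection{Proof of Proposition \ref{prop:class}}\label{sec:pfclass}

We first write the equation $b_4=0$ in a principal frame. Lemma \ref{lem:product} then shows that, because of the Gauss equation, the curvatures can vary in only one principal direction. Lemma \ref{lem:rotation} turns this into local rotational symmetry, and Lemma \ref{lem:complete} continues the symmetry along lines of curvature. Boundedness of $M$ finally selects the parameter $\lambda_0$.

Near a non-umbilic point take a smooth orthonormal principal frame $e_1,e_2$ with curvatures $x,y$, and write
\[
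x=h+s,\qquad y=h-s,\qquad t=h/s .
\]
The field $b_4$ does not depend on the choice of the unit normal $\nu$, and we always choose $\nu$ so that $s>0$. A subscript $i$ on $x,y,h,s$ denotes the derivative along $e_i$. By \eqref{eq:b4frame} and its counterpart for $e_2$, the equation $b_4=0$ is equivalent to
\begin{equation}\label{eq:system}
7s_1=-(5t+3)h_1,\qquad 7s_2=-(5t-3)h_2 .
\end{equation}

On a round sphere $b_4=0$. On $\T$, with $e_1$ along the meridian, the principal curvatures are
\[
x=1/\rho=(t+1)S(t),\qquad y=\sin\theta/r=(t-1)S(t),
\]
where $t=t(\theta)$. So $s=S(t)$ and $h=tS(t)$. The first equation in \eqref{eq:system} follows from $pS'=-(5t+3)S$, and both sides of the second vanish. This proves the ``if'' part.

For the rest of this section assume that $b_4\equiv0$ on $M$. Define $\kappa_1,\kappa_2$ by $\nabla_{e_1}e_1=\kappa_1e_2$ and $\nabla_{e_2}e_2=\kappa_2e_1$, so that $[e_1,e_2]=-\kappa_1e_1+\kappa_2e_2$. The Codazzi equations are $x_2=2s\kappa_1$ and $y_1=-2s\kappa_2$. With \eqref{eq:system} they become
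\begin{equation}\label{eq:codazzi}
\kappa_1=-\frac{5(t-2)}{14s}\,h_2,\qquad \kappa_2=-\frac{5(t+2)}{14s}\,h_1 .
\end{equation}
The Gauss equation is
\begin{equation}\label{eq:gauss}
e_1\kappa_2+e_2\kappa_1-\kappa_1^2-\kappa_2^2=xy=s^2(t^2-1).
\end{equation}

By \eqref{eq:system}, the function $W=(5h^2+7s^2)/6$ has $e_1W=-sh_1$ and $e_2W=sh_2$. By \eqref{eq:system} and \eqref{eq:codazzi}, $s_1h_2+s_2h_1=2s(\kappa_1h_1+\kappa_2h_2)$. Applying $[e_1,e_2]$ to $h$ and to $W$ therefore gives
\[
e_1h_2-e_2h_1=-\kappa_1h_1+\kappa_2h_2,\qquad e_1h_2+e_2h_1=-\kappa_1h_1-\kappa_2h_2,
\]
that is,
\begin{equation}\label{eq:mixed}
e_1h_2=-\kappa_1h_1,\qquad e_2h_1=-\kappa_2h_2 .
\end{equation}

\begin{lemma}\label{lem:product}
At every non-umbilic point $h_1h_2=0$.
\end{lemma}

\begin{proof}
Suppose that $h_1h_2\ne0$ at some point. Since $h_1s_2-h_2s_1=\frac67h_1h_2$, the functions $t$ and $\ell=\log s$ are coordinates near it. Put $D=\partial/\partial\ell$ and $p_\pm=5t^2\pm3t+7$. By \eqref{eq:system}, the vector fields $T_i=(7s/h_i)e_i$ are
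\[
T_1=p_+\partial_t-(5t+3)D,\qquad T_2=p_-\partial_t-(5t-3)D .
\]
Let $U=h_1^2/s^4$ and $V=h_2^2/s^4$. Equations \eqref{eq:codazzi} and \eqref{eq:mixed} give
\begin{equation}\label{eq:transport}
T_2U=(25t-2)U,\qquad T_1V=(25t+2)V .
\end{equation}
Equation \eqref{eq:codazzi} also gives
\[
e_1\kappa_2-\kappa_2^2=-\frac{5s^2}{196}\Big[(t+2)T_1U+\big(2p_+-2(t+2)(5t+3)+5(t+2)^2\big)U\Big].
\]
The coefficient of $U$ in the bracket equals $5t^2+22$. The same calculation for $\kappa_1$ turns \eqref{eq:gauss} into
\begin{equation}\label{eq:linear}
(t+2)T_1U+(t-2)T_2V+(5t^2+22)(U+V)=g(t),
\end{equation}
where $g(t)=\frac{196}5(1-t^2)$.

The system \eqref{eq:transport}, \eqref{eq:linear} is linear, and its coefficients do not depend on $\ell$. We eliminate $U$ and $V$ in the commutative ring of polynomials in $D$ whose coefficients are rational functions of $t$ without real poles. Equations \eqref{eq:transport} read $\partial_tU=\mathcal AU$ and $\partial_tV=\mathcal BV$, where
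\[
\mathcal A=\frac{25t-2+(5t-3)D}{p_-},\qquad \mathcal B=\frac{25t+2+(5t+3)D}{p_+}.
\]
Equation \eqref{eq:linear} then reads $\alpha_0U+\beta_0V=g$, where
\begin{align*}
\alpha_0&=(t+2)\big(p_+\mathcal A-(5t+3)D\big)+5t^2+22,\\
\beta_0&=(t-2)\big(p_-\mathcal B-(5t-3)D\big)+5t^2+22 .
\end{align*}
Put $\alpha_{j+1}=\partial_t\alpha_j+\alpha_j\mathcal A$ and $\beta_{j+1}=\partial_t\beta_j+\beta_j\mathcal B$, where $\partial_t$ acts on the coefficients. Differentiation in $t$ gives
\[
\alpha_jU+\beta_jV=g^{(j)},\qquad j=0,1,2 .
\]
Let $C_0,C_1,C_2$ be the cofactors of the last column of the matrix with rows $(\alpha_j,\beta_j,g^{(j)})$. Then $\sum C_j\alpha_j=\sum C_j\beta_j=0$. Applying the operator $C_j$ to the $j$th equation and adding, we get $\sum C_j(g^{(j)})=0$. Since $D$ annihilates each $g^{(j)}$, this says that the determinant of the matrix vanishes at $D=0$, for all $t$ in an interval.

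Let a bar denote evaluation at $D=0$, and put $U_0=\exp\int\bar{\mathcal A}\,dt$ and $V_0=\exp\int\bar{\mathcal B}\,dt$. Then $(\bar\alpha_0U_0)^{(j)}=\bar\alpha_jU_0$ and $(\bar\beta_0V_0)^{(j)}=\bar\beta_jV_0$. So the analytic functions
\[
\bar\alpha_0U_0,\qquad \bar\beta_0V_0,\qquad g
\]
have zero Wronskian, and are linearly dependent. None of them is zero, as $\bar\alpha_0(-2)=\bar\beta_0(2)=42$.

The polynomials $p_+$ and $p_-$ have no common root. The residues of $\bar{\mathcal A}$ at the roots of $p_-$, and those of $\bar{\mathcal B}$ at the roots of $p_+$, are $\frac52\pm\frac{11i}{2\sqrt{131}}$, which are not integers. Hence analytic continuation around a root of $p_-$ multiplies the first function by a constant different from $1$ and fixes the other two. Continuation around a root of $p_+$ does the same to the second function. The three functions are therefore linearly independent, a contradiction.
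\end{proof}

From now on write $\kappa=\kappa_2$. Call a non-umbilic point \emph{regular} if, for some principal frame, $h_2$ vanishes identically near it, while $t\ne-2$ and $(\kappa,xy)\ne(0,0)$ at the point. Regular points form an open set. A prime on a function on $M$ will denote its derivative along $e_1$.

\begin{lemma}\label{lem:rotation}
Near a regular point, $t,s,\kappa$ are constant along $e_2$ and satisfy
\begin{equation}\label{eq:ode}
t'=-\frac{2p(t)\kappa}{5(t+2)},\qquad s'=\frac{2(5t+3)s\kappa}{5(t+2)},\qquad \kappa'=\kappa^2+s^2(t^2-1).
\end{equation}
There $M$ is a piece of a surface of revolution with meridians along $e_1$. The distance $r$ from the axis, the height $\zeta$ along it and the tangent angle $\theta$ satisfy
\[
r=(\kappa^2+y^2)^{-1/2},\quad r'=-\kappa r=\cos\theta,\quad \zeta'=ry=\sin\theta,\quad \theta'=x .
\]
The ratios $s/S(t)$ and $r/R(t)$ are locally constant.
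\end{lemma}

\begin{proof}
With $h_2\equiv0$, equations \eqref{eq:system}--\eqref{eq:mixed} give $s_2=\kappa_1=e_2\kappa=0$, and then \eqref{eq:ode}. Define $r=(\kappa^2+y^2)^{-1/2}$. From $y'=\kappa(y-x)$ and $\kappa'=\kappa^2+xy$ we get
\[
r'=-\kappa r,\qquad (ry)'=x(-\kappa r),\qquad (-\kappa r)'=-x(ry).
\]
The derivatives in $\R^3$ of the pair $(e_1,\nu)$ are $(x\nu,-xe_1)$ along $e_1$, and $(-\kappa e_2,-ye_2)$ along $e_2$. It follows that the unit vector $k=r(ye_1-\kappa\nu)$ is constant. It also follows that the map
\[
o(q)=q+r^2(\kappa e_1+y\nu),\qquad q\in M,
\]
has derivative $ry\,k$ along $e_1$ and $0$ along $e_2$. Thus $o$ stays on a fixed line with direction $k$, and $q-o(q)$ is orthogonal to this line and has length $r$. So the $e_2$-lines are arcs of circles about this axis, and $\zeta'=ry$. The last assertion follows from \eqref{eq:ode}, from $r'=-\kappa r$, and from the definitions of $S$ and $R$.
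\end{proof}

The condition $(\kappa,xy)\ne(0,0)$ says that $(t,s,\kappa)$ is not an equilibrium of \eqref{eq:ode}. In particular $h$ is nonconstant on every $e_1$-arc of regular points, so at regular points the labelling of the two principal directions is forced.

\begin{lemma}\label{lem:complete}
Both lines of curvature through a regular point extend to all values of the arclength, and consist of regular points.
\end{lemma}

\begin{proof}
Suppose that a line of curvature runs through regular points and tends, at finite arclength, to $q\in M$. We must show that $q$ is regular. Along the line, $s$ is a fixed positive multiple of $S(t)$, and
\[
|G(t)|=\lambda|ry|\le\lambda
\]
for a constant $\lambda>0$. So $t$ is bounded and $s$ is bounded away from zero. Hence $q$ is not umbilic, and the frame extends smoothly to a neighbourhood of $q$.

If $t(q)=-2$, then $\kappa(q)=0$ by \eqref{eq:codazzi}, while $y(q)\neq0$. Thus $|ry|\to1$ and $|G(-2)|=\lambda$. But $t\ne-2$ along the line and $|G|$ has a strict local minimum at $-2$, which contradicts $|G(t)|\le\lambda$. So $t(q)\ne-2$.

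Along the line, $(t,s,\kappa)$ is not an equilibrium, and it is either constant or a solution of \eqref{eq:ode}. By uniqueness for \eqref{eq:ode}, its value at $q$ is not an equilibrium either. By continuity $e_1\kappa=\kappa^2+xy$ at $q$, so $\kappa(q)\ne0$ or $e_1\kappa(q)\ne0$. In both cases $\kappa\ne0$ on a dense subset of a neighbourhood of $q$. On that subset $h_1\ne0$ by \eqref{eq:codazzi}, and $h_2=0$ by Lemma \ref{lem:product}. Hence $h_2\equiv0$ near $q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:class}]
Suppose that $b_4\equiv0$ and that $M$ is not a round sphere. Then the open set of non-umbilic points is nonempty. If $\nabla h$ vanished on it, then $h$ and $s$ would be constant on each of its components, by \eqref{eq:system}. Such a component would be closed, hence equal to $M$, and \eqref{eq:codazzi} and \eqref{eq:gauss} would make $M$ flat. This is impossible, since a closed surface in $\R^3$ has a point of positive Gaussian curvature.

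So, after relabelling, $h_1\ne0$ on some open non-umbilic set. There $h_2\equiv0$ by Lemma \ref{lem:product}, and $t'=p(t)h_1/(7s)\ne0$. We may thus choose a point of this set with $t\ne-2$, and it is regular by \eqref{eq:codazzi}.

By Lemmas \ref{lem:rotation} and \ref{lem:complete}, the meridian through this point is defined for all arclength times $\tau\in\R$, and $M$ contains all its rotations about a fixed axis. After a dilation we have, along the meridian,
\[
s=S(t),\qquad r=R(t)/\lambda,\qquad \zeta'=\sin\theta=G(t)/\lambda
\]
for some $\lambda>0$. Since $M$ is compact, $\zeta$ is bounded.

If $t\le-1$ at all times, then $\zeta'\le G(-2)/\lambda<0$, which is impossible. So $t>-1$ at some time, and then $t>-2$ at all times. Suppose that $t=-1$ at some time. Then $x=0$, so $\kappa\ne0$ by regularity, and $\lambda_*=|G(-1)|<\lambda$. Whenever $-2<t\le-1$, we then have $|\sin\theta|\le\lambda_*/\lambda<1$. Thus $|\kappa|=|\cos\theta|/r$ is bounded away from zero in this range, and by \eqref{eq:ode} so is $|t'|$. In one direction of time $t$ would reach $-2$ after a finite time, which is impossible. We conclude that $t>-1$ throughout, and
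\[
\theta'=x=(t+1)S(t)=1/\rho(\lambda\sin\theta)>0 .
\]

Suppose that $\theta$ has a finite limit as $\tau\to\infty$. Then $t$ converges, and so does $\theta'$, necessarily to $0$. This forces $t\to-1$ and $\zeta'\to-\lambda_*/\lambda<0$, which is again impossible. So $\theta\to\infty$. In particular $\sin\theta$ takes the value $-1$, and hence $\lambda<\lambda_*$. Each full turn of $\theta$ adds $2\Psi(\lambda)$ to $\zeta$, so $\Psi(\lambda)=0$, and $\lambda=\lambda_0$ by Proposition \ref{prop:torus}.

Therefore $M$ contains a congruent copy of $\T$. This copy is open and closed in $M$, so it is all of $M$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:six}}\label{sec:pfsix}

We keep the notation of Lemma \ref{lem:rotation}, which applies at every point of $\T$. Only the term of $b_6$ with the highest derivative has to be computed. Give $x,y,\kappa$ weight $1$, and give $x',x'',x'''$ the weights $2,3,4$.

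\begin{lemma}\label{lem:top}
There is a polynomial $\Pi$, homogeneous of weight $5$, such that on $\T$
\[
\langle b_6,e_1\rangle=\frac7{120}(5x-y)\,x'''+\Pi(x,y,\kappa,x',x'').
\]
\end{lemma}

\begin{proof}
Use coordinates $(u_1,u_2,z)$ along $e_1,e_2,\nu$ at $\mu$. The meridian is a graph $(a,0,\varphi(a))$. For $2\le j\le5$, the derivative $\varphi^{(j)}(0)$ equals $x^{(j-2)}$ plus a polynomial of weight $j-1$ in the lower derivatives of the curvature $x$. The axis passes through $r^2(\kappa,0,y)$ in the direction $(y,0,-\kappa)$. So the points of the parallel through $(a,0,\varphi(a))$ are given by
\[
u_1=a+\kappa\eta,\qquad z=\varphi(a)+y\eta,\qquad
2\eta=u_2^2+2\eta\big(\kappa a+y\varphi(a)\big)+(\kappa^2+y^2)\eta^2 .
\]
Solving for $a$ and $\eta$ by iteration, we see that the coefficients of $f_j$ are polynomials of weight $j-1$ in $y,\kappa,x,x',\dots$. By weight, $x'''$ does not occur in $f_2,f_3,f_4$, and it occurs in $f_5$ only linearly and with numerical coefficients. Setting $y=\kappa=0$ in these polynomials shows that it occurs exactly in the term $x'''u_1^5/120$.

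By Lemma \ref{lem:quadratic}, $b_6$ is even and of weight $5$. So it does not involve $f_j$ for $j\ge6$, and it involves $f_5$ only through terms bilinear in $f_2$ and $f_5$. By \eqref{eq:quadratic} these are
\[
\E\Big[\nabla(\nabla f_2\cdot\nabla f_5)-\tfrac{14}{15}f_2\nabla f_5-\tfrac13f_5\nabla f_2\Big].
\]
For $f_5=u_1^5/120$ the first component is
\[
\frac{5x}8-\frac{14}{15}\cdot\frac{5x+y}{16}-\frac13\cdot\frac x8=\frac7{120}(5x-y).\qedhere
\]
\end{proof}

Put $\delta=3x-y$ and $n=\frac15\kappa(x-y)(x+9y)$. On $\T$ we have $\delta=2s(t+2)>0$. Equation \eqref{eq:b4frame}, with the Codazzi and Gauss equations, gives
\[
x'=n/\delta,\qquad y'=\kappa(y-x),\qquad \kappa'=\kappa^2+xy .
\]
Repeated differentiation expresses $x''$ and $x'''$ as homogeneous rational functions of $x,y,\kappa$, whose denominators are powers of $\delta$. We regard $x,y,\kappa$ for a moment as independent variables. Then
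\[
x''=-\frac{3n^2}{\delta^3}+\frac{\text{polynomial}}{\delta^2},\qquad
x'''=\frac{27n^3}{\delta^5}+\frac{\text{polynomial}}{\delta^4}.
\]
A monomial of $\Pi$ contains $(x')^i(x'')^j$ with $2i+3j\le5$, so its pole along $\delta=0$ has order at most $i+3j\le4$. By Lemma \ref{lem:top},
\[
\langle b_6,e_1\rangle=\Lambda(x,y,\kappa)/\delta^5,
\]
where $\Lambda$ is a homogeneous polynomial which agrees with $\frac7{120}(5x-y)\cdot27n^3$ on the plane $y=3x$. This restriction is not zero, so $\Lambda$ is not the zero polynomial.

Suppose that $b_6\equiv0$ on $\T$. On the arc $|\theta|<\pi/2$ of the meridian, $t$ is a coordinate, and by homogeneity
\[
\Lambda(t+1,\,t-1,\,\kappa/s)=0 .
\]
This is a nontrivial polynomial relation, so $\kappa/s$ is an algebraic function of $t$. Since
\[
\Big(\frac\kappa s\Big)^2+(t-1)^2=\frac1{(rs)^2}=\frac{\lambda_0^2}{Q(t)^2},
\]
the function $Q$ is algebraic too. But by \eqref{eq:QG}, the residues of $Q'/Q$ at the roots of $p$ are $-\frac14\pm\frac{11i}{4\sqrt{131}}$. Continuation around a root thus multiplies $Q$ by a number of modulus different from $1$, and $Q$ has infinitely many branches. This is a contradiction. \qed

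\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:all}}

For item i) we recall the standard reflection argument, as used for instance in \cite{MH}. On a sphere, integration along rays shows that the density $\pi_\mu$ of $\pr(X)$ is a strictly decreasing function of the distance to $\mu$. For $q\ne\mu$, the reflection exchanging $q$ and $\mu$ gives
\[
F(q)-F(\mu)=\frac12\int_M\big(\dist(q,\cdot)^2-\dist(\mu,\cdot)^2\big)(\pi_\mu-\pi_q)>0 .
\]
Items ii) and iii) follow from Theorem \ref{thm:expansion} and Propositions \ref{prop:class} and \ref{prop:six}, because a similarity multiplies $|b_j|$ by a positive constant.

For the corollary, take any $\mu$ in the open set where $(b_4,b_6)\ne(0,0)$. This set is nonempty by the same two propositions. The function
\[
J(\sigma)=\E[\log_\mu(\pr(X))]=(2\pi\sigma^2)^{-3/2}\int_{\R^3}v(\xi)\,e^{-|\xi|^2/(2\sigma^2)}\,d\xi
\]
is real analytic on $(0,\infty)$, since $v$ is bounded. By \eqref{eq:Elog} it is nonzero for all small $\sigma$. Hence it has finitely many zeros in each bounded interval.

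For $w\in T_\mu M$, the first variation of the chosen minimising geodesics and Fatou's lemma give
\[
\limsup_{\tau\downarrow0}\frac{F(\exp_\mu(\tau w))-F(\mu)}{\tau}\le-2\langle w,J(\sigma)\rangle .
\]
So $\mu$ is not an intrinsic mean when $J(\sigma)\ne0$.

Finally, the empirical versions of $F$ are uniformly Lipschitz on the compact set $M$. By the strong law of large numbers they therefore converge to $F$ uniformly, almost surely. Every accumulation point of $(\hat\mu_L)$ is then an intrinsic mean, and so differs from $\mu$. \qed

\end{document}
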